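# Online Composite Mirror Descent without the Factor log T

Claude

*Autonomous unpublished manuscript*

**Keywords:** Composite mirror descent, Last iterate, Online learning, Fenchel coupling, Error analysis

## Abstract

Lei and Zhou (2017) proved that the last iterate of online composite mirror descent with step sizes $\eta_1t^{-1/2}$ has excess risk $O(T^{-1/2}\log T)$. We remove the factor $\log T$ for two classes of problems. The algorithm and its step sizes are unchanged, and no upper bound is placed on the curvature of the mirror map. For least squares in $\mathbb R^d$ with a quadratic regularizer, the rate is $O(T^{-1/2}\log d)$ for every norm and every mirror map, with no condition on the spectrum of the data. For objectives with a nondegenerate second-order expansion at the minimizer, the excess risk is $O(T^{-1/2})$ in every $L^m$ norm, $m<\infty$. This class contains logistic regression. It also contains $\ell_1$-regularized learning under strict complementarity, when the mirror map is sign-symmetric. A lower bound shows that the factor $\log d$ is optimal, so the original bound cannot be improved in its full dimension-free generality. The proofs rest on a progress bound that couples a primal average with a dual average.

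## 1 Introduction

Gradient descent subtracts a gradient from a point, and so identifies $\mathbb R^d$ with its dual. **Mirror descent** (Nemirovsky & Yudin, 1983) keeps the two spaces apart. It equips $\mathbb R^d$ with a norm $\|\cdot\|$, takes gradient steps in the dual space $(\mathbb R^d,\|\cdot\|_*)$, and links the spaces by the gradient of a *mirror map* $\Psi$. Throughout, $\Psi:\mathbb R^d\to\mathbb R$ is differentiable and $\sigma$-strongly convex:
$$D_\Psi(w,\tilde w):=\Psi(w)-\Psi(\tilde w)-\langle w-\tilde w,\nabla\Psi(\tilde w)\rangle\ge\frac\sigma2\|w-\tilde w\|^2 .$$
Then $\nabla\Psi$ is a bijection with a $\sigma^{-1}$-Lipschitz inverse. The map $\nabla\Psi$ itself need not be Lipschitz.

**Example 1.** For $1<p\le2$, the map $\Psi_p=\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex for $\|\cdot\|_p$. Its gradient is not Lipschitz when $p<2$ and $d>1$. Let $h_\epsilon(a)$ equal $a^2/(2\epsilon)$ for $|a|\le\epsilon$ and $|a|-\epsilon/2$ otherwise. The map $\Psi_\epsilon(w)=\lambda\sum_ih_\epsilon(w(i))+\frac12\|w\|_2^2$ is $1$-strongly convex for $\|\cdot\|_2$, and its curvature blows up as $\epsilon\to0$.

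Let $(x_t,y_t)$, $t\in\mathbb N$, be independent examples with law $\rho$. Given a loss $\phi$ and a regularizer $r$, we wish to minimize
$$F(w)=f(w)+r(w),\qquad f(w)=\int\phi(y,\langle w,x\rangle)\,d\rho .$$
**Online composite mirror descent** (Duchi et al., 2010) linearizes the loss and keeps the regularizer. It starts at $w_1=0$ and sets
$$w_{t+1}=\arg\min_w\ \eta_t\langle w-w_t,g_t\rangle+\eta_tr(w)+D_\Psi(w,w_t),\qquad g_t=\phi'_-(y_t,\langle w_t,x_t\rangle)x_t, \tag{1.1}$$
where $\phi'_-$ is the left derivative in the second argument. We always take $\eta_t=\eta_1t^{-\theta}$ with $\eta_1>0$ and $0<\theta<1$.

**Assumption 1.** The loss is nonnegative and convex in its second argument. For some $q\in[0,1]$ it satisfies $|\phi'_-(y,a)-\phi'_-(y,\tilde a)|\le L_q|a-\tilde a|^q$. The numbers $R=\sup_x\|x\|_*$, $|\phi|_0=\sup_y\phi(y,0)$ and $|\phi|_0'=\sup_y|\phi'_-(y,0)|$ are finite.

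**Assumption 2.** The regularizer $r:\mathbb R^d\to[0,\infty)$ is convex with $r(0)=0$, and $F$ has a minimizer $w^*$ with $D_\Psi(w^*,0)\le D_0$.

We call $\eta_1,\theta,\sigma,D_0,R,q,L_q,|\phi|_0,|\phi|'_0$ the *basic parameters*, and write $\Delta(w)=F(w)-F(w^*)$. Theorem 2 of Lei and Zhou (2017) states that
$$\mathbb E\,\Delta(w_T)\le c\,\varepsilon_T,\qquad \varepsilon_T:=\max\{T^{-\theta}\log(eT),\,T^{\theta-1}\}. \tag{1.2}$$
It further assumes that $r$ has $q_r$-Hölder subgradients, that $\eta_1$ is small, and that $\theta\ge\bar q/(1+\bar q)$ with $\bar q=\max(q,q_r)$. The logarithm matters exactly when $\theta\le\frac12$, which includes the best choice $\theta=\frac12$. The following special case shows the kind of improvement we obtain.

**Theorem 1.** *Let $\phi(y,a)=\frac12(y-a)^2$, $r=0$ and $\theta=\frac12$. Under Assumptions 1 and 2,*
$$\mathbb E\,\Delta(w_T)\le c\,T^{-1/2}\log(ed)\qquad\text{for all }T\in\mathbb N,$$
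*where $c$ depends only on the basic parameters.*

## 2 Main Results

For a positive semidefinite matrix $A$, put $|w|_A=\langle w,Aw\rangle^{1/2}$. Let $\Sigma=\mathbb E[xx^\top]$. For a random variable $X$, put $[X]_m=(\mathbb E|X|^m)^{1/m}$. We consider two alternative assumptions.

**Assumption 3.** The loss is $\phi(y,a)=\frac12(y-a)^2$, and $r(w)=\frac12|w|_Q^2$ with $|w|_Q^2\le L\|w\|^2$. The numbers $\beta\in[0,1)$, $\kappa\ge1$ and a positive definite matrix $E$ satisfy
$$|w|_E\le\|w\|\le\sqrt\kappa\,|w|_E\quad\text{for all }w,\qquad \sum_i\mu_i^\beta\le\kappa, \tag{2.1}$$
where the $\mu_i$ are the nonzero eigenvalues of $E^{-1}\Sigma$.

**Example 2.** By John's theorem, (2.1) always holds with $\beta=0$ and $\kappa=d$. For the Euclidean norm one can also take $E=I$ and $\kappa=\max(1,\operatorname{tr}\Sigma^\beta)$, the usual measure of capacity.

**Assumption 4.** We have $r=r_0+\lambda\|\cdot\|_1$ with $r_0$ convex and $\lambda\ge0$. Let $J=\{1,\dots,d\}$ if $\lambda=0$, and let $J$ be the support of $w^*$ otherwise.

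1. Each $h\in\{f,r_0\}$ is differentiable at $w^*$. There are symmetric matrices $H_h$, and constants $K_0$ and $\nu\in(0,1]$, with
$$\|g-\nabla h(w^*)-H_h(w-w^*)\|_2\le K_0\|w-w^*\|_2^{1+\nu}\qquad\text{for all }w\text{ and }g\in\partial h(w).$$
2. The $J\times J$ block of $H_0=H_f+H_{r_0}$ is positive definite.
3. For each $i\notin J$, the vector $b=\nabla(f+r_0)(w^*)$ satisfies $|b(i)|<\lambda$, and $\Psi$ is even in the coordinate $w(i)$.

The third condition is empty when $\lambda=0$. The first needs checking only near $w^*$ when subgradients grow at most linearly, as they do in the setting of Lei and Zhou.

**Example 3.** The first condition holds for $f$ if $\phi''(y,\cdot)$ is bounded and Hölder continuous, uniformly in $y$. It can also hold for nonsmooth losses. One case is $\phi(y,a)=|y-a|$ when $y$ has a conditional density that is bounded and Hölder continuous, uniformly in $x$.

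**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\eta_1>0$ be arbitrary. The following bounds hold for all $T\in\mathbb N$.*

*(a) For every $\theta\in(0,1)$, the bound (1.2) holds with $c$ depending only on the basic parameters.*

*(b) Under Assumption 3, for $\theta\le\frac12$,*
$$\mathbb E\,\Delta(w_T)\le c\,T^{-\theta}\log\big(e\min\{\kappa,T\}\big), \tag{2.2}$$
*where $c$ depends only on the basic parameters, $L$ and $\beta$.*

*(c) Under Assumption 4, for $\frac{2q-1}{2q+1}<\theta\le\frac12$ and every $m\ge1$,*
$$[\Delta(w_T)]_m\le C\,T^{-\theta}. \tag{2.3}$$
*Here $C$ depends on $m$, the basic parameters and the problem $(\phi,\rho,r,\|\cdot\|)$. It depends on $\Psi$ only through $\sigma$ and $D_0$.*

Theorem 1 follows from (b) and Example 2. The range of $\theta$ in (c) contains every $\theta\le\frac12$ allowed by Lei and Zhou. Part (a) only drops their extra hypotheses, and its proof uses known techniques. The contribution of this paper lies in (b) and (c).

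The order $T^{-\theta}$ cannot be lowered. If $d=1$, $x=1$, $y$ is a random sign, $r=0$ and $\Psi=\Psi_2$, then least squares gives $\mathbb Ew_{t+1}^2=(1-\eta_t)^2\mathbb Ew_t^2+\eta_t^2$, so $\mathbb Ew_T^2\sim\eta_T/2$. The logarithm in (2.2) is also needed.

**Theorem 3.** *Fix $\eta_1>0$ and $\theta\le\frac12$. For every large $T$ there are an instance of Assumptions 1–3 in Euclidean dimension $d=T+T^2$ and a $C^\infty$ mirror map, with $R=\sigma=L=1$, $|y|=1$ and $D_0=0$, such that*
$$\mathbb E\,\Delta(w_T)\ge c(\eta_1,\theta)\,T^{-\theta}\log T,\qquad c(\eta_1,\theta)>0 .$$

Thus, as a bound valid for all $T$, (2.2) fails with $o(\log d)$ in place of the logarithm. In particular (1.2) is sharp among dimension-free bounds. We do not claim that Assumption 4 is the weakest condition for (2.3). For example, our improvement does not cover the hinge loss under an arbitrary distribution.

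The factor $\log T$ goes back to Shamir and Zhang (2013), and Harvey et al. (2019) showed that it is real for nonsmooth objectives in high dimension. Step sizes that depend on $T$ remove it (Jain et al., 2019; Zamani & Glineur, 2025). No horizon-free schedule removes it for all convex Lipschitz problems (Kornowski & Shamir, 2026). The closest general results are those of Liu and Zhou (2024) for composite mirror descent, and of Vaidyan et al. (2026) for Euclidean proximal methods with unbounded variance. Both reach $O(T^{-1/2})$ when $T$ is known, and both keep a logarithm for $\eta_t=\eta_1t^{-1/2}$. In fixed dimension, the Euclidean subgradient method with constant steps avoids the logarithm when there is no noise (Beretta et al., 2026a). With history-dependent bounded noise it can lose a factor $\log T/\log\log T$ even in the plane (Beretta et al., 2026b).

Two classical arguments give rates without logarithms in special geometries. For least squares with $\Psi=\Psi_2$, the recursion is linear and spectral methods apply (Ying & Pontil, 2008; Guo & Shi, 2019). For strongly convex risks and Lipschitz $\nabla\Psi$, the Bregman distance contracts (Bach & Moulines, 2011; Lei & Zhou, 2020). Neither argument applies to a general mirror map. Flammarion and Bach (2017) do treat least squares in Bregman geometries, but for an averaged iterate.

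We now turn to the three settings examined by Lei and Zhou. In each we take $\theta=\frac12$ and suppose that Assumptions 1 and 2 hold.

### 2.1 Unregularized online learning

Call a loss *curved* if $\phi''(y,\cdot)$ is positive, and is bounded and Hölder continuous uniformly in $y$. The logistic and least squares losses are curved. For these losses nothing more is required of $\rho$.

**Corollary 4.** *If the loss is curved and $r=0$, then $\mathbb E\,\Delta(w_T)=O(T^{-1/2})$ for every mirror map.*

*Proof.* Let $V$ be the span of the support of $x$. If $V=\mathbb R^d$, Assumption 4 holds with $\lambda=0$. Otherwise pass to $\mathbb R^d/V^\perp$ with the quotient norm and the mirror map $\tilde\Psi(w+V^\perp)=\min_{w'\in w+V^\perp}D_\Psi(w',0)$. This map is differentiable and $\sigma$-strongly convex, and Assumption 2 holds with the same $D_0$. Since $\nabla\Psi(w_t)-\nabla\Psi(0)\in V$, the point $w_t$ attains the minimum in its class, and this vector equals $\nabla\tilde\Psi(w_t+V^\perp)$. So the classes of the $w_t$ are the iterates for $\tilde\Psi$, and the first case applies. □

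### 2.2 Online learning with an $\ell_1$ regularizer

The map $\Psi_p$ is even in every coordinate. Hence Theorem 2(c) applies to the SMIDAS algorithm of Shalev-Shwartz and Tewari (2011).

**Corollary 5.** *Let $\Psi=\Psi_p$, let $r=\lambda\|\cdot\|_1$ with $\lambda>0$, and let the loss be curved. Suppose that the $J\times J$ block of $\Sigma$ is positive definite and that $|\partial_if(w^*)|<\lambda$ for $i\notin J$. Then $\mathbb E\,\Delta(w_T)=O(T^{-1/2})$, with a constant that may depend on $\lambda$.*

### 2.3 Online smoothed linearized Bregman iteration

Since $D_{\Psi_\epsilon}(w^*,0)\le\lambda\|w^*\|_1+\frac12\|w^*\|_2^2$, we may take the right side as $D_0$ in Theorem 2(b).

**Corollary 6.** *For least squares with $r=0$, $\Psi=\Psi_\epsilon$ and $0<\beta<1$,*
$$\mathbb E\,\Delta(w_T)\le c\,T^{-1/2}\log(e+\operatorname{tr}\Sigma^\beta),$$
*where $c$ depends only on $\beta$ and the basic parameters, and not on $\epsilon$ or $d$.*

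## 3 Ideas and Novelty in the Analysis

The optimality condition for (1.1) reads
$$\nabla\Psi(w_{t+1})=\nabla\Psi(w_t)-\eta_tG_t, \tag{3.1}$$
with $G_t\in g_t+\partial r(w_{t+1})$. Fix $T$ and a number $s_T\ge0$. For $t<T$ define
$$s_t=s_T+\sum_{k=t}^{T-1}\eta_k,\qquad\alpha_t=\frac{\eta_t}{s_t},\qquad z_1=w^*,\qquad z_{t+1}=(1-\alpha_t)z_t+\alpha_tw_{t+1}.$$
Unless stated otherwise, $s_T=1+\eta_T$ and $s_{T+1}=1$. The *running average* of a sequence $(a_t)$ is given by $\bar a_1=0$ and $\bar a_{t+1}=(1-\alpha_t)\bar a_t+\alpha_ta_t$.

Moving comparators such as $z_t$ come from Zamani and Glineur (2025) and Liu and Zhou (2024). Our first new step is to average the dual iterates as well, at about twice the rate. We compare the two averages by their Fenchel coupling, in the terminology of Mertikopoulos and Sandholm (2016). In the resulting inequality, gradients appear only through their running average.

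**Lemma 7.** *Let $(w_t)$ be any sequence with $w_1=0$, and define $G_t$ by (3.1). For each $n\le T$ there is $P_n\ge0$ such that*
$$\frac{P_n}2+\sum_{t<n}\alpha_t\Big(\langle w_{t+1}-z_t,\bar G_{t+1}\rangle+\frac{\sigma}{4s_t}\|w_{t+1}-z_t\|^2\Big)\le\frac{D_0}{s_1}, \tag{3.2}$$
$$\frac{D_\Psi(z_n,w_n)}{s_n}\le P_n+|\langle w_n-z_n,\bar G_n\rangle| . \tag{3.3}$$

Our second step uses the fact that averaging commutes with an affine gradient. For a quadratic objective, the inner products in (3.2) then telescope, up to the running average of the noise. That average is small while $s_t$ is large.

To state this, let $H$ be positive semidefinite, let $E$ be positive definite with $|\cdot|_E\le\|\cdot\|$, and put
$$N_s(\zeta)=\langle\zeta,(sH+E)^{-1}\zeta\rangle .$$

**Lemma 8.** *Let $\theta\le\frac12$, $0<\gamma\le\theta/4$ and $m,S,M\ge1$. Let $(w_t)$ be a random sequence with $w_1=0$ that satisfies (3.1) with*
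$$G_t=H(w_{t+1}-w^*)+\xi_t+e_t,$$
*where $(\xi_t)$ is a martingale difference sequence. Suppose that for all $t$ and all $s\ge S$,*
$$[N_s(\xi_t)]_m\le K(S/s)^\gamma,\qquad[sN_s(e_t)]_m\le Kt^{-\theta-\gamma}. \tag{3.4}$$
*If $T/2\le n\le T$, $S\le\min(s_n,T^{1/4})$, and $[\,|w_t-w^*|_H^2]_m\le Mt^{-\theta}$ for all $t\le T$, then*
$$\Big[\,|z_n-w^*|_H^2+\frac{D_\Psi(z_n,w_n)}{s_n}\Big]_m\le c\,M^{3/4}T^{-\theta},$$
*where $c$ depends only on $K,\gamma,m,\eta_1,\theta,\sigma,D_0$.*

The bound is sublinear in $M$, so it can be fed back into its own hypothesis.

For the iterations after time $n$ we use the next lemma, a pathwise form of the argument of Liu and Zhou (2024). For the iterates (1.1), write
$$f'(w)=\mathbb E[\phi'_-(y,\langle w,x\rangle)x]\in\partial f(w),\qquad \xi_t=g_t-f'(w_t).$$

**Lemma 9.** *Let $s_T\ge0$ be arbitrary. Put $V_t=\Delta(z_t)+D_\Psi(z_t,w_t)/s_t$, with $V_T=\Delta(w_T)$ if $s_T=0$. The iterates (1.1) satisfy, for $t<T$,*
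$$V_{t+1}\le V_t-\alpha_t\langle w_t-z_t,\xi_t\rangle+\frac{\eta_t^2}{2\sigma s_t}\|f'(w_{t+1})-g_t\|_*^2 . \tag{3.5}$$

**Remark 1.** The last term of (3.5) costs order $T^{-\theta}$ each time $s_t$ halves, which produces $\log T$. When $\theta=\frac12$, the early iterations produce another $\log T$ through $\sum\eta_t^2$. Lemma 8 removes both costs down to the scale $s_n\approx S$. Only $\log S$ remains.

## 4 Proving Main Results

The letter $c$ denotes constants with the dependence allowed in the statement being proved, and $C$ denotes constants as in Theorem 2(c). We first record three technical lemmas, proved in Appendix C. The first uses the self-bounding property as Lei and Zhou do.

**Lemma 10.** *Under Assumptions 1 and 2, almost surely $\|w_t\|^2\le ct^{1-\theta}$ and $\Delta(w_t)\le ct$. Moreover,*
$$\|g_t\|_*^2+\|f'(w_t)\|_*^2\le c(1+\|w_t\|^{2q}),\qquad\mathbb E\big(\|g_t\|_*^2+\|f'(w_t)\|_*^2\big)\le c\big(1+\mathbb E\Delta(w_t)\big). \tag{4.1}$$

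In the next two lemmas the hypotheses of Theorem 2(c) hold, and $\Pi$ is the coordinate projection onto $J$.

**Lemma 11.** *For every $w$, with $u=w-w^*$,*
$$\Delta(w)\le C\big(\|u\|_2^2+\|u\|_2^{2+\nu}+\|w-\Pi w\|_2\big). \tag{4.2}$$
*For every $k\ge1$ we have $[\,\|w_t-w^*\|_2^2]_k\le Ct^{-\theta}\log(et)$.*

**Lemma 12.** *Let $\hat w_t=(\nabla\Psi)^{-1}(\Pi\nabla\Psi(w_t))$. Then $\hat w_1=0$, $\Pi\hat w_t=\hat w_t$, and $[\,\|w_t-\hat w_t\|_2]_k\le Ct^{-\theta}$ for every $k\ge1$.*

**Proof of Theorem 2(a).** The case $T=1$ is covered by Lemma 10. For $T\ge2$ take $s_T=0$. Then $s_t\ge(T-t)\eta_T$, and splitting the sum at $T/2$ gives
$$V_1+\sum_{t<T}\frac{\eta_t^2}{s_t}\le cT^{\theta-1}+cT^\theta\sum_{t<T}\frac{t^{-2\theta}}{T-t}\le c\,\varepsilon_T. \tag{4.3}$$
The points $w_t$ and $z_t$ depend only on the first $t-1$ examples, so the inner product in (3.5) has mean zero. Summing (3.5) and using (4.1),
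$$\mathbb E\Delta(w_T)\le c\,\varepsilon_T\Big(1+\max_{t\le T}\mathbb E\Delta(w_t)\Big).$$
Choose $T_0$ so that $c\varepsilon_T\le\frac12$ for all $T\ge T_0$. For $t<T_0$ use $\Delta(w_t)\le ct$. It follows that the maximum is at most $\max(1,cT_0)$, which proves (a). □

**Proof of Theorem 2(b).** Put $H=\Sigma+Q$. Then $\Delta(w)=\frac12|w-w^*|_H^2$ and
$$G_t=g_t+Qw_{t+1}=H(w_{t+1}-w^*)+\xi_t+e_t,\qquad e_t=\Sigma(w_t-w_{t+1}).$$

*Step 1: verifying (3.4) with $m=1$.* We have $\|Qw\|_*^2\le2Lr(w)\le2L(\Delta(w)+|\phi|_0)$. By (a) and (4.1), $\mathbb E\|G_t\|_*^2\le c$. Since $\Sigma\preceq H$ and $\|w_{t+1}-w_t\|\le\eta_t\|G_t\|_*/\sigma$,
$$\mathbb E\,sN_s(e_t)\le\mathbb E|w_{t+1}-w_t|_\Sigma^2\le ct^{-2\theta}.$$

For the noise, (2.1) gives $N_s(x)\le\kappa R^2$ and
$$\mathbb EN_s(x)\le\sum_i\frac{\mu_i}{1+s\mu_i}\le\kappa s^{\beta-1}.$$
Conditional centering does not increase the mean of $N_s$. Since $(\langle w_t,x_t\rangle-y_t)^2\le ct$, we obtain
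$$\mathbb EN_s(\xi_t)\le c\kappa\,t\,s^{\beta-1}.$$
Alternatively, write $g_t=(\langle w^*,x_t\rangle-y_t)x_t+\langle w_t-w^*,x_t\rangle x_t$. Using $\|w^*\|^2\le2D_0/\sigma$ and (a),
$$\mathbb EN_s(\xi_t)\le c\kappa\big(s^{\beta-1}+\mathbb E\Delta(w_t)\big)\le c\kappa\big(s^{\beta-1}+t^{-\theta/2}\big).$$
For $s\ge1$, apply the first bound when $t\le s^{(1-\beta)/2}$ and the second otherwise. This gives $\mathbb EN_s(\xi_t)\le c\kappa s^{-\gamma}$ with $\gamma=\theta(1-\beta)/4$. Hence (3.4) holds with $K=c$ and $S=\kappa^{1/\gamma}$.

*Step 2: a bound in terms of itself.* Let $M_T=\max\{1,\max_{t\le T}t^\theta\,\mathbb E|w_t-w^*|_H^2\}$, which is finite. We claim that
$$T^\theta\,\mathbb E|w_T-w^*|_H^2\le c\big(M_T^{3/4}+\log(e\kappa)\big). \tag{4.4}$$

Suppose first that $S>\min(T^{1/4},s_{\lceil T/2\rceil})$. Since $s_{\lceil T/2\rceil}\ge\eta_1\sqrt T/2$, we have $\log(eT)\le c\log(e\kappa)$, and (4.4) follows from (a).

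Otherwise let $n\le T$ be the largest index with $s_n\ge S$. Then $n\ge T/2$ and $s_n\le S+\eta_1$. Lemma 8 gives $\mathbb EV_n\le cM_T^{3/4}T^{-\theta}$. Sum (3.5) from $n$ to $T-1$, using (a), (4.1) and $\sum_{t=n}^{T-1}\alpha_t\le\log s_n$. We get
$$\mathbb EV_T\le cT^{-\theta}\big(M_T^{3/4}+\log(e\kappa)\big).$$
Finally, as $s_T\le1+\eta_1$,
$$|w_T-w^*|_H^2\le2|z_T-w^*|_H^2+2(R^2+L)\|w_T-z_T\|^2\le cV_T .$$
This proves (4.4).

*Step 3: conclusion.* The bound (4.4) holds for every $T$, and $M_T$ is nondecreasing. Therefore $M_T\le c(M_T^{3/4}+\log(e\kappa))$, and so $M_T\le c\log(e\kappa)$. Together with (a), this gives (2.2). □

**Proof of Theorem 2(c).** Put $U_t=\|w_t-w^*\|_2+\|w_{t+1}-w^*\|_2$. By Assumption 4, for some $\varsigma_t\in\partial\|\cdot\|_1(w_{t+1})$,
$$G_t=b+\lambda\varsigma_t+\xi_t+H_f(w_t-w^*)+H_{r_0}(w_{t+1}-w^*)+O(U_t^{1+\nu}). \tag{4.5}$$
By Lemmas 10 and 11, each moment of $\xi_t$ and of $G_t$ is bounded uniformly in $t$. Hence $[\,\|w_{t+1}-w_t\|_2]_k\le Ct^{-\theta}$ for every $k$.

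The sequence $(\hat w_t)$ satisfies (3.1) with $\Pi G_t$ in place of $G_t$. Put $H=\Pi H_0\Pi$ and define $e_t$ by
$$\Pi G_t=H(\hat w_{t+1}-w^*)+\Pi\xi_t+e_t .$$
Optimality of $w^*$ gives $b(i)=-\lambda\operatorname{sgn}w^*(i)$ for $i\in J$. So $\Pi(b+\lambda\varsigma_t)$ is bounded, and it vanishes when $U_t$ is below a fixed threshold. It is therefore $O(U_t^{1+\nu})$, and (4.5) yields
$$\|e_t\|_2\le C\big(U_t^{1+\nu}+\|w_{t+1}-w_t\|_2+\|w_{t+1}-\hat w_{t+1}\|_2\big).$$
By Lemmas 11 and 12, $[\,\|e_t\|_2^2]_m\le Ct^{-\theta-\gamma}$ with $\gamma=\theta\nu/4$.

Fix any admissible $E$. Since $H$ is positive definite on the coordinates in $J$, we have $sN_s(\zeta)\le C\|\zeta\|_2^2$ whenever $\zeta=\Pi\zeta$. Thus (3.4) holds for $\Pi\xi_t$ and $e_t$ with $S=1$.

Apply Lemma 8 to $(\hat w_t)$ with $n=T$ and
$$M_T=\max\Big\{1,\ \max_{t\le T}t^\theta\big[\,|\hat w_t-w^*|_H^2\big]_m\Big\}.$$
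With $z_T$ built from $(\hat w_t)$, we obtain
$$\big[\,|\hat w_T-w^*|_H^2\big]_m\le C\Big[\,|z_T-w^*|_H^2+\frac{D_\Psi(z_T,\hat w_T)}{s_T}\Big]_m\le CM_T^{3/4}T^{-\theta}.$$
This holds for every $T$, so $M_T\le CM_T^{3/4}$ and hence $M_T\le C$.

The vector $\hat w_T-w^*$ is supported on $J$, so $[\,\|\hat w_T-w^*\|_2^2]_m\le CT^{-\theta}$. By Lemma 12 the same bound holds for $w_T$. This controls the first term of (4.2). Lemma 11 controls the second. Lemma 12 controls the third, because $\|w_T-\Pi w_T\|_2\le\|w_T-\hat w_T\|_2$. This proves (2.3). □

## Appendix

### A Proofs of Lemmas 7 and 9

Let $\Psi^*$ be the convex conjugate of $\Psi$, and put $\mathcal G(z,v)=\Psi(z)+\Psi^*(v)-\langle z,v\rangle\ge0$. This function is $\sigma$-strongly convex in $z$ and convex in $v$, and $\mathcal G(z,\nabla\Psi(w))=D_\Psi(z,w)$. If $v=\nabla\Psi(w)$, then $\mathcal G(w,v)=0$, and expanding gives
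$$\mathcal G(z,v)+\mathcal G(w,\tilde v)=\mathcal G(z,\tilde v)+\langle w-z,v-\tilde v\rangle\qquad\text{for all }z,\tilde v. \tag{A.1}$$
In particular, (3.1) implies
$$D_\Psi(z,w_{t+1})\le D_\Psi(z,w_t)-\eta_t\langle w_{t+1}-z,G_t\rangle-\frac\sigma2\|w_{t+1}-w_t\|^2. \tag{A.2}$$

**Proof of Lemma 7.** Put
$$v_t=\nabla\Psi(w_t),\qquad\tilde v_t=v_t+s_{t+1}\bar G_t,\qquad P_t=\mathcal G(z_t,\tilde v_t)/s_t .$$
For $t<T$ we have $\tilde v_t-v_{t+1}=\eta_tG_t+s_{t+1}\bar G_t=s_t\bar G_{t+1}$. Also $\tilde v_{t+1}-v_{t+1}=s_{t+2}\bar G_{t+1}$. Hence
$$\tilde v_{t+1}=(1-\alpha_t')\tilde v_t+\alpha_t'v_{t+1},\qquad\alpha_t'=\frac{\eta_t+\eta_{t+1}}{s_t}\in[\alpha_t,1).$$

Abbreviate $(z_t,\tilde v_t,w_{t+1},v_{t+1},\alpha_t,\alpha'_t)$ to $(z,\tilde v,w,v,\alpha,\alpha')$. Strong convexity in the first variable and convexity in the second give
$$\begin{aligned}\mathcal G(z_{t+1},\tilde v_{t+1})\le{}&(1-\alpha)(1-\alpha')\mathcal G(z,\tilde v)+(1-\alpha)\alpha'\mathcal G(z,v)\\&+\alpha(1-\alpha')\mathcal G(w,\tilde v)-\frac\sigma2\alpha(1-\alpha)\|w-z\|^2 .\end{aligned}$$
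Use $\alpha(1-\alpha')\le(1-\alpha)\alpha'$, apply (A.1), and divide by $s_{t+1}=(1-\alpha)s_t$. The result is
$$P_{t+1}\le P_t-\alpha_t'\langle w_{t+1}-z_t,\bar G_{t+1}\rangle-\frac{\sigma\alpha_t}{2s_t}\|w_{t+1}-z_t\|^2 .$$
The numbers $\omega_t=\eta_t/(\eta_t+\eta_{t+1})$ lie in $[\frac12,1]$, are nonincreasing, and satisfy $\omega_t\alpha_t'=\alpha_t$. Multiply by $\omega_t$, use $\omega_{t+1}P_{t+1}\le\omega_tP_{t+1}$, and sum over $t<n$. Since $P_1\le D_0/s_1$, this gives (3.2).

For (3.3), apply (A.1) to $(z_n,\tilde v_n,w_n,v_n)$, drop $\mathcal G(w_n,\tilde v_n)\ge0$, and use $s_{n+1}\le s_n$. □

**Proof of Lemma 9.** By convexity, $D_\Psi(z_{t+1},w_{t+1})/s_{t+1}\le D_\Psi(z_t,w_{t+1})/s_t$. If $s_{t+1}=0$, then $z_{t+1}=w_{t+1}$ and the left side is read as $0$. Convexity of $F$ and (A.2) now give
$$V_{t+1}-V_t\le\alpha_t\big(F(w_{t+1})-F(z_t)-\langle w_{t+1}-z_t,G_t\rangle\big)-\frac\sigma{2s_t}\|w_{t+1}-w_t\|^2 .$$
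We also have
$$r(w_{t+1})-r(z_t)\le\langle w_{t+1}-z_t,G_t-g_t\rangle,$$
$$f(w_{t+1})-f(z_t)\le\langle w_{t+1}-w_t,f'(w_{t+1})\rangle+\langle w_t-z_t,f'(w_t)\rangle .$$
So the expression multiplying $\alpha_t$ is at most $\langle w_{t+1}-w_t,f'(w_{t+1})-g_t\rangle-\langle w_t-z_t,\xi_t\rangle$. Young's inequality gives (3.5). □

### B Proof of Lemma 8

We use the following consequence of the Burkholder and Minkowski inequalities. For martingale differences $X_j$ in a Hilbert space and $m\ge1$,
$$\Big[\,\big|\textstyle\sum_jX_j\big|^2\Big]_m\le c_m\sum_j\big[\,|X_j|^2\big]_m, \tag{B.1}$$
where $c_m$ depends only on $m$.

*Step 1: the weights.* A running average has the form $\bar a_t=\sum_{j<t}\pi_{t,j}a_j$, with $0\le\pi_{t,j}\le\alpha_j$ and $\sum_j\pi_{t,j}\le1$. We have $s_t\le(1+\eta_1)s_{t+1}$ and $\eta_1T^{1-\theta}\le s_1\le cT^{1-\theta}$. For $j\le T/2$ we have $\alpha_j\le2j^{-\theta}T^{\theta-1}$. Splitting sums at $T/2$ gives, for $0\le\ell\le\frac38$,
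$$\sum_{j\le T/2}\alpha_jj^{-\ell}\le cT^{-\ell},\qquad\sum_{j<t}\pi_{t,j}j^{-\ell}\le cT^{-\ell}. \tag{B.2}$$
For $j>T/2$ we have $\alpha_j^2\le2\eta_T(1/s_{j+1}-1/s_j)$. Hence
$$\sum_{j<t}\alpha_j^2\le c\Big(\frac{\log(eT)}T+\frac{T^{-\theta}}{s_t}\Big). \tag{B.3}$$
Since $z_t-w^*=\sum_{j<t}\pi_{t,j}(w_{j+1}-w^*)$, Minkowski's inequality and (B.2) give $[\,|z_t-w^*|_H^2]_m\le cMT^{-\theta}$. Therefore
$$\big[\,|w_{t+1}-z_t|_H^2\big]_m\le cMt^{-\theta}\quad(t<T),\qquad\big[\,|w_n-z_n|_H^2\big]_m\le cMT^{-\theta}. \tag{B.4}$$

*Step 2: the averaged perturbation.* For $t\le n$ put
$$\zeta_t=\xi_t+e_t,\qquad Z_t=s_tN_{s_t}(\bar\zeta_t),\qquad\delta_t=(S/s_t)^{\gamma/4}\le1 .$$
Apply (B.1) and (B.3) to $\bar\xi_t$, and Minkowski's inequality and (B.2) to $\bar e_t$. This gives
$$[Z_t]_m\le c\,\delta_t^4\Big(T^{-\theta}+\frac{s_t\log(eT)}T\Big)+cT^{-\theta-\gamma}.$$
Because $S\le T^{1/4}$ and $s_1\ge\eta_1\sqrt T$, we have $\delta_t^2s_t\le\delta_1^2s_1\le cT^{1-\theta-\gamma/8}$. Also $T^{-\gamma}\le c\delta_t^2$. Thus
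$$[Z_t]_m\le c\,\delta_t^2\,T^{-\theta}. \tag{B.5}$$
The Cauchy–Schwarz inequality for the matrix $H+E/s_t$ gives, for every $u$,
$$|\langle u,\bar\zeta_t\rangle|\le\big(|u|_H+s_t^{-1/2}\|u\|\big)\sqrt{Z_t}. \tag{B.6}$$

*Step 3: telescoping.* By linearity, $\bar G_t=H(z_t-w^*)+\bar\zeta_t$. Moreover $\alpha_t(w_{t+1}-z_t)=z_{t+1}-z_t$, and
$$\langle z_{t+1}-z_t,H(z_{t+1}-w^*)\rangle\ge\tfrac12|z_{t+1}-w^*|_H^2-\tfrac12|z_t-w^*|_H^2 .$$
Insert these facts and (B.6) into (3.2). Young's inequality absorbs the terms containing $\|w_{t+1}-z_t\|$, and we get
$$|z_n-w^*|_H^2+P_n\le\frac{2D_0}{s_1}+c\sum_{t<n}\alpha_t\Big(|w_{t+1}-z_t|_H\sqrt{Z_{t+1}}+Z_{t+1}\Big).$$
By (B.4), (B.5) and Cauchy–Schwarz, the $L^m$ norm of the sum is at most
$$c\sqrt M\,T^{-\theta/2}\sum_{t<n}\alpha_t\delta_{t+1}t^{-\theta/2}.$$
In this last sum, the terms with $t\le T/2$ add up to at most $cT^{-\theta/2}$ by (B.2). So do the remaining terms, because
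$$\sum_{t<n}\alpha_t\delta_{t+1}\le cS^{\gamma/4}\int_S^\infty s^{-1-\gamma/4}\,ds\le c .$$
As $1/s_1\le cT^{-\theta}$, we conclude that
$$\big[\,|z_n-w^*|_H^2+P_n\big]_m\le c\sqrt M\,T^{-\theta}. \tag{B.7}$$

*Step 4: the Bregman distance.* By (3.3) and (B.6),
$$\frac{D_\Psi(z_n,w_n)}{s_n}\le P_n+|w_n-z_n|_H\big(|z_n-w^*|_H+\sqrt{Z_n}\big)+s_n^{-1/2}\|w_n-z_n\|\sqrt{Z_n}.$$
The last term is at most $D_\Psi(z_n,w_n)/(2s_n)+Z_n/\sigma$. Now (B.4), (B.5) and (B.7) give $[D_\Psi(z_n,w_n)/s_n]_m\le cM^{3/4}T^{-\theta}$. □

### C Proofs of Lemmas 10–12

**Proof of Lemma 10.** The first bound in (4.1) follows from $|\phi'_-(y,a)|\le|\phi|_0'+L_q|a|^q$.

Moving a distance $h\ge0$ from $a$ against the derivative gives
$$0\le\phi(y,a)-h|\phi'_-(y,a)|+L_q(h+h^2).$$
The choice $h=|\phi'_-(y,a)|/(4L_q+4)$ yields $|\phi'_-(y,a)|^2\le c(1+\phi(y,a))$. Since $f\le F\le\Delta+|\phi|_0$, the second bound in (4.1) follows.

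Let $\phi_t=\phi(y_t,\langle w_t,x_t\rangle)$. Inequality (A.2) with $z=0$, convexity and Young's inequality give
$$D_\Psi(0,w_{t+1})+\eta_tr(w_{t+1})\le D_\Psi(0,w_t)+\eta_t(|\phi|_0-\phi_t)+\frac{\eta_t^2}{2\sigma}\|g_t\|_*^2 .$$
Beyond an index that depends only on the basic parameters, the last term is at most $\eta_t(1+\phi_t)$. Before that index it is at most $c(1+D_\Psi(0,w_t))$. By induction the left side is at most $ct^{1-\theta}$. Hence $\|w_t\|^2\le ct^{1-\theta}$ and $r(w_t)\le ct$. Finally $f(w)\le c(1+\|w\|^2)$, so $\Delta(w_t)\le ct$. □

**Proof of Lemma 11.** Since $\langle w^*,b\rangle=-\lambda\|w^*\|_1$, integrating the expansion in Assumption 4 gives
$$\Delta(w)=\tfrac12\langle u,H_0u\rangle+O(\|u\|_2^{2+\nu})+\sum_i\big(\lambda|w(i)|+b(i)w(i)\big).$$
A summand with $i\in J$ vanishes near $w^*$ and grows at most linearly, so it is $O(\|u\|_2^2)$. A summand with $i\notin J$ lies between $(\lambda-|b(i)|)|w(i)|$ and $2\lambda|w(i)|$. This proves (4.2).

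We also have $\langle u,H_0u\rangle\ge C^{-1}\|\Pi u\|_2^2-C\|u-\Pi u\|_2^2$. Hence $\Delta(w)\ge C^{-1}\|u\|_2^2$ near $w^*$. By convexity,
$$\|u\|_2\le C\big(\sqrt{\Delta(w)}+\Delta(w)\big)\qquad\text{for all }w. \tag{C.1}$$
It therefore suffices to prove $[\Delta(w_T)]_k\le C\varepsilon_T$ for all $k\ge2$ and $T\ge2$.

Use Lemma 9 with $s_T=0$. Put $A=\max_{t\le T}[V_t]_k$ and $B_T=\max_{t\le T}[1+\|w_t\|^{2q}]_k$. Both are finite by Lemma 10. Strong convexity gives
$$\alpha_t^2\langle w_t-z_t,\xi_t\rangle^2\le\frac{2\eta_t^2}{\sigma s_t}V_t\|\xi_t\|_*^2 .$$
Sum (3.5), and apply (B.1) with $m=k/2$, Cauchy–Schwarz, (4.1) and (4.3). We obtain $A\le C\varepsilon_TB_T+C\sqrt{\varepsilon_TB_TA}$, and so
$$[\Delta(w_T)]_k\le C\varepsilon_TB_T. \tag{C.2}$$

Let $\chi=(1-\theta)\max(q-\frac12,0)$. The hypothesis on $\theta$ says that $\chi<\theta$. Lemma 10 and (C.1) give $1+\|w_t\|^{2q}\le Ct^\chi(1+\Delta(w_t))$. Thus
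$$[\Delta(w_T)]_k\le CT^\chi\varepsilon_T\Big(1+\max_{t\le T}[\Delta(w_t)]_k\Big),\qquad T^\chi\varepsilon_T\to0 .$$
As in the proof of Theorem 2(a), $\sup_t[\Delta(w_t)]_k\le C$. This holds for every $k$, so (C.1) gives $B_T\le C$. Now (C.2) completes the proof. □

**Proof of Lemma 12.** Let $i\notin J$. The derivative $\partial_i\Psi(w)$ is strictly increasing in $w(i)$ and vanishes when $w(i)=0$. It therefore has the sign of $w(i)$. This gives $\hat w_1=0$ and $\Pi\hat w_t=\hat w_t$.

Put $v_t=\nabla\Psi(w_t)$. Since $(\nabla\Psi)^{-1}$ is Lipschitz, it remains to show that $[v_T(i)]_k\le C\eta_T$. We use the last-exit argument familiar from Lindley's recursion in queueing theory.

Let $\lambda'=\lambda-|b(i)|>0$. For $n<T$ put
$$\tau_n=\sum_{t=n}^{T-1}\eta_t,\qquad Y_n=\Big|\sum_{t=n}^{T-1}\eta_t\xi_t(i)\Big|+C\sum_{t=n}^{T-1}\eta_t(U_t+U_t^{1+\nu}).$$
Suppose $v_T(i)>0$. Let $n<T$ be the last index with $v_n(i)\le0$, which exists because $v_1(i)=0$. For $n\le t<T$ we have $w_{t+1}(i)>0$, so $\varsigma_t(i)=1$ in (4.5). Summing (3.1) gives $v_T(i)\le Y_n-\lambda'\tau_n$. The case $v_T(i)<0$ is symmetric. Hence, for $l\ge k$,
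$$|v_T(i)|^k\le\sum_{n<T}(Y_n-\lambda'\tau_n)_+^k\le\sum_{n<T}Y_n^l(\lambda'\tau_n)^{k-l}.$$

Write $j=T-n$. For fixed $\ell\in[0,1)$, the mean of $t^{-\ell}$ over $n\le t<T$ is at most its mean over $1\le t<T$, which is $O(T^{-\ell})$. In particular $j\eta_T\le\tau_n\le Cj\eta_T$. Since $\eta_n\le\eta_T(1+j)^{1/2}$, we also have $\sum_{t=n}^{T-1}\eta_t^2\le C\eta_T^2j^{3/2}$.

Lemmas 10 and 11 give $[\xi_t(i)]_l\le C$ and $[U_t+U_t^{1+\nu}]_l\le Ct^{-\theta/4}$. By (B.1),
$$[Y_n]_l\le C\eta_T\big(j^{3/4}+jT^{-\theta/4}\big)\le C\eta_Tj^{1-\theta/4}.$$
Taking $l=4(k+2)/\theta$, we get $\mathbb E|v_T(i)|^k\le C\eta_T^k\sum_jj^{-2}\le C\eta_T^k$. □

### D Proof of Theorem 3

We prescribe the trajectories and then fit a mirror map to them. This is the convex interpolation method of Taylor et al. (2017). Gaining error in a fresh coordinate at each step is an idea of Harvey et al. (2019).

Write $w=(u,z)\in\mathbb R^T\times\mathbb R^{T^2}$, and let $\mathbf e_k$ denote coordinate vectors. Let $x=(0,\mathbf e_I)$ with $I$ uniform on $\{1,\dots,T^2\}$, let $y$ be an independent random sign, and let $r(w)=\frac12\|u\|_2^2$. Then $w^*=0$ and $\Delta(w)\ge\frac12\|u\|_2^2$. With $s_t$ as in Section 3, put
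$$u_t=\sum_{k<t}\frac{\eta_k}{4\sqrt{s_k}}\,\mathbf e_k .$$

A *history* $h$ at time $t\le T$ is a list $(I_k,y_k)_{k<t}$ with distinct $I_k$. Let $Z_h=\sum_{k<t}\eta_ky_k\mathbf e_{I_k}$. This vector determines $h$, because the step sizes are distinct. Define
$$w_h=\big(u_t,\tfrac12Z_h\big),\qquad v_h=\Big(-\sum_{k<t}\eta_ku_{k+1},\,Z_h\Big),\qquad\varphi_h=\tfrac14\|Z_h\|_2^2-\sum_{k<t}\eta_k\|u_{k+1}\|_2^2 .$$
We claim that for $h\ne h'$,
$$\varphi_{h'}-\varphi_h-\langle w_h,v_{h'}-v_h\rangle-\tfrac12\|w_{h'}-w_h\|_2^2>0. \tag{D.1}$$

Let $h$ and $h'$ have times $i$ and $j$, and put $B=\sum_{\min(i,j)\le k<\max(i,j)}\eta_k^2$. The terms involving $Z$ contribute exactly $\frac18\|Z_h-Z_{h'}\|_2^2$ to (D.1). At least $|i-j|$ nonzero entries of the later history lie outside the support of the earlier one. Hence $\|Z_h-Z_{h'}\|_2^2\ge B$.

For the terms involving $u$, note that $\langle u_k,u_l\rangle=\|u_{\min(k,l)}\|_2^2$. If $i\ge j$, they contribute $-\frac12\|u_i-u_j\|_2^2\ge-B/16$. If $i<j$, they contribute
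$$-\sum_{l=i}^{j-1}\frac{\eta_l^2}{16s_l}\Big(\frac12+\sum_{k=l}^{j-1}\eta_k\Big)\ge-\frac B{16}.$$
So the left side of (D.1) is at least $\frac1{16}\|Z_h-Z_{h'}\|_2^2>0$.

Now let
$$\Psi_0(w)=\max_h\Big\{\langle w,v_h\rangle-\varphi_h+\tfrac12\|w-w_h\|_2^2\Big\}.$$
This is a finite maximum of $1$-strongly convex quadratics. By (D.1), only the term $h$ is active near $w_h$. Convolve $\Psi_0$ with a smooth symmetric probability density of sufficiently small support. The result is a $C^\infty$, $1$-strongly convex map $\Psi$ with $\nabla\Psi(w_h)=v_h$ for every $h$.

With probability at least $\frac12$, the indices $I_1,\dots,I_{T-1}$ are distinct. On this event, each $w_t$ with $t\le T$ equals $w_h$ for the observed history $h$. This is clear for $t=1$. If it holds at time $t<T$, then $\langle w_t,x_t\rangle=0$, so $g_t=-y_tx_t$. The extended history $h'$ satisfies $v_{h'}=v_h-\eta_t(g_t+\nabla r(w_{h'}))$, which is the optimality condition for (1.1). Hence $w_{t+1}=w_{h'}$.

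It follows that
$$\mathbb E\Delta(w_T)\ge\frac14\|u_T\|_2^2=\frac1{64}\sum_{k<T}\frac{\eta_k^2}{s_k}\ge\frac{\eta_T}{64(1+\eta_1)}\log\frac{s_1}{s_T}.$$
Since $s_1/s_T\ge\eta_1T^{1-\theta}/(1+\eta_1)$, the theorem follows. □

## References

Bach, F., & Moulines, E. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. *NIPS*.

Beretta, G., Cesari, T., Colomboni, R., & Paudice, A. (2026a). A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980.

Beretta, G., Cesari, T., Colomboni, R., & Paudice, A. (2026b). Sharp last-iterate bounds for the stochastic subgradient method. arXiv:2611.27922.

Duchi, J., Shalev-Shwartz, S., Singer, Y., & Tewari, A. (2010). Composite objective mirror descent. *COLT*.

Flammarion, N., & Bach, F. (2017). Stochastic composite least-squares regression with convergence rate O(1/n). arXiv:1702.06429.

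Guo, Z.-C., & Shi, L. (2019). Fast and strong convergence of online learning algorithms. *Advances in Computational Mathematics*, 45.

Harvey, N., Liaw, C., Plan, Y., & Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Jain, P., Nagaraj, D., & Netrapalli, P. (2019). Making the last iterate of SGD information theoretically optimal. *COLT*.

Kornowski, G., & Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

Lei, Y., & Zhou, D.-X. (2017). Analysis of online composite mirror descent algorithm. *Neural Computation*, 29.

Lei, Y., & Zhou, D.-X. (2020). Convergence of online mirror descent. *Applied and Computational Harmonic Analysis*, 48. arXiv:1802.06357.

Liu, Z., & Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. *ICLR*. arXiv:2312.08531.

Mertikopoulos, P., & Sandholm, W. H. (2016). Learning in games via reinforcement and regularization. *Mathematics of Operations Research*, 41.

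Nemirovsky, A., & Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Shalev-Shwartz, S., & Tewari, A. (2011). Stochastic methods for $\ell_1$-regularized loss minimization. *Journal of Machine Learning Research*, 12.

Shamir, O., & Zhang, T. (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*.

Taylor, A., Hendrickx, J., & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161.

Vaidyan, K. K. T., Alacaoglu, A., & Friedlander, M. P. (2026). Last-iterate convergence of stochastic gradient methods for unbounded problems. arXiv:2611.07334.

Ying, Y., & Pontil, M. (2008). Online gradient descent learning algorithms. *Foundations of Computational Mathematics*, 8.

Zamani, M., & Glineur, F. (2025). Exact convergence rate of the last iterate in subgradient methods. *SIAM Journal on Optimization*.
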